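\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\tok}{\mathord{\,\wr\,}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\dbl}{\mathrm{dbl}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\op}{{\langle}}
\newcommand{\cl}{{\rangle}}
\newcommand{\sep}{{\diamond}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}

\title{The Cost of BPE Tokenization Beyond Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Under a proper byte pair encoding (BPE) dictionary of $m$ rules, the
tokenizations of a fixed regular language are known to have a deterministic
finite automaton (DFA) with $O(m)$ states, however long the tokens are. We prove
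a converse. For \emph{every} non-regular deterministic context-free language, a
deterministic pushdown automaton for the tokenizations needs $\Theta(2^m)$
states for the worst dictionary, and an unambiguous grammar needs size
$\Omega(2^{m/2})$. For arbitrary grammars, size $O(8^m)$ suffices for every
context-free language, and one fixed language attains this bound. These
exponential bounds necessarily use long tokens. We also give dictionaries with
tokens of length $O(\log m)$ for which the correct tokenizations of
well-bracketed text, and of JSON, need grammars of size $\Omega(m^3)$. The cubic
cost of intersecting a grammar with the tokenization DFA is therefore
unavoidable in the worst case.
\end{abstract}

\section{Introduction}

Language models read and write text as sequences of tokens. These are commonly
produced by byte pair encoding (BPE)~\cite{sennrich}, which starts from single
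symbols and joins neighbors as directed by an ordered dictionary. A constraint
on text must therefore be translated into a constraint on tokens. Berglund,
Martens and van der Merwe~\cite{bmm} do this for regular languages. From an
$n$-state DFA and a proper dictionary of $m$ rules they build a DFA for the
correct tokenizations with at most $n(m+1)$ states. Cognetta and
Okazaki~\cite{cognetta} obtain a polynomial bound by composing transducers. The
bound of~\cite{bmm} does not involve the lengths of the tokens, although $m$
rules can create a token of length $2^m$.

To see what changes outside the regular languages, take the rules $a\tok a$,
$aa\tok aa$, $b\tok b$ and $bb\tok bb$. They turn $a^{11}b^{11}$ into
\[
aaaa\tok aaaa\tok aa\tok a\tok bbbb\tok bbbb\tok bb\tok b .
\]
A finite automaton can precompute the effect of each token. A pushdown automaton
for $\{a^nb^n\}$ instead has to compare two binary remainders while also
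counting the long tokens between them. The obvious solutions spend one state on
each remainder. We ask whether a better use of the stack, or a more forgiving
language, can avoid this.

The question arises when a model is constrained to produce code or structured
data. Koo, Liu and He~\cite{koo} compile deterministic context-free constraints
into pushdown automata over tokens, and they propose adding the automaton
of~\cite{bmm} to enforce correct tokenization; see also~\cite{park}. Such
constructions spell out each token, so their size grows with the total length
$\|D\|$ of the dictionary. We know of no earlier lower bound of this kind that
applies to all automata or grammars for a tokenized context-free language. The
space lower bound of Dalirrooyfard and Ye~\cite{online} concerns a different
task, that of computing a tokenization online.

Section~\ref{sec:construction} records what the standard constructions give for
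a fixed language: $O(\|D\|)$ states for deterministic pushdown automata, and
size $O(\|D\|^3)$ for grammars. In terms of $m$ these bounds are $O(2^m)$ and
$O(8^m)$. In Section~\ref{sec:dpda} we prove that, for suitable dictionaries,
\emph{every} non-regular deterministic context-free language attains the first
bound, even with an unrestricted stack alphabet. So the polynomial bound
of~\cite{bmm} does not extend to a single further language in this model.
Section~\ref{sec:grammars} proves a worst-case bound of $\Omega(2^{m/2})$ for
unambiguous grammars, again for all these languages, and shows by an example
that unambiguity is needed.

Section~\ref{sec:cubic} shows that one fixed language attains the bound
$O(8^m)$. It then turns to tokens of length $O(\log m)$, where exponential
growth is impossible. There we construct dictionaries for which well-bracketed
text and JSON need grammars of size $\Omega(m^3)$.

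\section{Notation and Basic Definitions}

We follow the notation of~\cite{bmm}. A \emph{token} is a nonempty string over
the base alphabet $\Sigma$. A \emph{tokenization} is a sequence of tokens
$\tau=u_1\tok\cdots\tok u_n$, and it \emph{spells} $\pi(\tau)=u_1\cdots u_n$. We
write $\tau^{\wr n}$ for $n$ repetitions of $\tau$, so $a^3$ is one token and
$a^{\wr3}$ is three. A nonempty string is \emph{primitive} if it is not a proper
power. Cyclic shifts of primitive strings are primitive, and distinct primitive
strings have no common positive power.

\begin{definition}
A \emph{dictionary} is a list of rules $D=[u_1\tok v_1,\ldots,u_m\tok v_m]$. It
is \emph{proper} if each $u_i$ and each $v_i$ is a symbol or equals $u_jv_j$ for
some $j<i$. Its tokens are the symbols and the strings $u_iv_i$, and
$\|D\|=\sum_i|u_iv_i|$.

The tokenization $\T^D(w)$ is obtained by splitting $w$ into symbols and then,
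for $i=1,\ldots,m$, replacing the leftmost occurrence of $u_i\tok v_i$ by
$u_iv_i$ until none is left. We let $\T^D(L)=\{\T^D(w)\mid w\in L\}$, and call
$\tau$ \emph{correct} if $\tau=\T^D(\pi(\tau))$.
\end{definition}

All dictionaries below are proper. Then $|u_iv_i|\le2^i$, so
$\|D\|\le2^{m+1}-2$. The language is always fixed, and asymptotic constants may
depend on it. We use the following known fact~\cite{formalizing,bmm,vieira}.

\begin{lemma}\label{lem:local}
A tokenization is correct if and only if all its factors of one or two tokens
are correct.
\end{lemma}

The reason is that, until a merge crosses a given boundary, its two sides are
processed as they would be alone. In particular, the first merge to cross a
boundary of $\tau$ also occurs when only the two tokens at that boundary are
spelled out and tokenized.

\begin{example}\label{ex:dbl}
Throughout, $t=2^k$. For a token $s$ let
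\[
\dbl_k(s)=[s\tok s,\ s^2\tok s^2,\ \ldots,\ s^{t/2}\tok s^{t/2}].
\]
For a symbol $s$, this is the dictionary used for tightness
in~\cite[Theorem~2]{bmm}. Apply these rules to a tokenization in which no token
is a proper power of $s$. Each maximal run $s^{\wr g}$ becomes
$\lfloor g/t\rfloor$ tokens $s^t$, followed by a token $s^{2^j}$ for each
nonzero bit $j$ of $g\bmod t$, in decreasing order. We call the result
$\bin_s(g)$, and its tokens other than $s^t$ are its \emph{digits}.
\end{example}

A deterministic pushdown automaton (DPDA) may use $\eps$-moves and accepts by
final state. Each move replaces the top stack symbol, written on the left, by a
string. The \emph{size} $|G|$ of a context-free grammar is the number of symbol
occurrences in its productions. A grammar is \emph{binary} if its right-hand
sides have length at most two. Splitting long productions makes $G$ binary, with
size $O(|G|)$ and at most $|G|$ productions, and preserves unambiguity.

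The \emph{triple construction}~\cite{barhillel} intersects a grammar with an
$n$-state automaton, making $n^{\ell+1}$ copies of each production whose
right-hand side has length $\ell$. Each leaf may then be tagged, replaced or
erased according to the transition that reads it. If the automaton is
deterministic, the new parse trees correspond one-to-one to the old parse trees
whose yields it accepts.

\section{Construction Procedure}\label{sec:construction}

The upper bounds come from the composition proposed in~\cite{koo}. We include it
to fix the sizes against which the lower bounds are measured.

\begin{theorem}\label{thm:upper}
Let $N=1+|\Sigma|+\|D\|$, so that $N=O(2^m)$. If $L$ has a DPDA with $n$ states,
then $\T^D(L)$ has a DPDA with at most $nN$ states. If $L$ has a grammar $G$,
then $\T^D(L)$ has a grammar of size $O(|G|N^3)$.
\end{theorem}

\begin{proof}
Build an automaton over $\Sigma$ with a start state and a state $(u,i)$ for each
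token $u$ and each $1\le i\le|u|$. From $(u,i)$ with $i<|u|$ it reads the next
symbol of $u$ and enters $(u,i+1)$. From $(u,|u|)$ it may read the first symbol
of any $u'$ with $u\tok u'$ correct, and enter $(u',1)$. The start state does
the same for each correct $u'$. The start state and all $(u,|u|)$ are final.
There are at most $N$ states, and by Lemma~\ref{lem:local} the only accepting
run on $w$ passes through the tokens of $\T^D(w)$.

For a binary grammar, apply the triple construction. Replace each leaf that
enters a state $(u,1)$ by $u$, and erase the other leaves. For a DPDA, take the
product with this automaton. A transition into $(u,1)$ now reads the token $u$,
and the transitions inside $u$ become $\eps$-moves. The input resolves every
choice, so the product is deterministic. \qed
\end{proof}

\section{A Lower Bound for Pushdown Automata}\label{sec:dpda}

In this section and the next, $L$ is any non-regular deterministic context-free
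language. We start from a result of Jan\v{c}ar and \v{S}\'ima
(Lemma~5 of~\cite{jancar} and the remark following it).

\begin{proposition}[\cite{jancar}]\label{prop:js}
There are strings $v,x,w,y,z$, with $x$ and $y$ nonempty, and a language
$L'\in\{L,\Sigma^*\setminus L\}$ with the following property. Writing
$W(i,j)=vx^iwy^jz$, the set $\{(i,j)\in\nat^2\mid W(i,j)\in L'\}$ is either
$\{(i,j)\mid i=j\}$ or $\{(i,j)\mid i\le j\}$.
\end{proposition}

In both cases,
\begin{equation}\label{eq:threshold}
W(i,i)\in L',\qquad\text{and}\qquad W(i,j)\notin L'\ \text{ for } j<i.
\end{equation}
The five strings may overlap in arbitrary ways, and a rule meant for one of them
also acts on the others. Our first step is to bring them into a fixed form with
a constant number of rules.

\begin{lemma}\label{lem:normal}
The strings in Proposition~\ref{prop:js} can be chosen so that there are a
dictionary $E$, primitive tokens $s_1,s_2$, tokenizations $\alpha,\mu,\omega$
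and positive integers $d,e,c_1,c_2$ with
\[
\T^E(W(i,j))=\alpha\tok s_1^{\wr(di+c_1)}\tok\mu\tok s_2^{\wr(ej+c_2)}\tok\omega
\qquad(i,j\ge0),
\]
where both displayed runs are maximal, and no token is a proper power of $s_1$
or $s_2$.
\end{lemma}

\begin{proof}
Write $x=x_0^d$ and $y=y_0^e$ with $x_0,y_0$ primitive. We add rules to $E$
while maintaining constants $g_0,h_0$ and tokenizations with
\[
\T^E(vx_0^{g_0+g}wy_0^{h_0+h}z)
=\alpha\tok\xi^{\wr g}\tok\mu\tok\eta^{\wr h}\tok\omega\qquad(g,h\ge0),
\]
where the \emph{blocks} $\xi$ and $\eta$ spell cyclic shifts of $x_0$ and $y_0$.
This holds for the empty dictionary.

Suppose a block has at least two tokens. By primitivity it has a factor
$u\tok u'$ with $u\ne u'$. We prepare to append this rule, which merges all
occurrences of the pair. If either block begins with $u'$ and ends with $u$,
rotate it using
\[
(u'\tok\phi)^{\wr(g+1)}=u'\tok(\phi\tok u')^{\wr g}\tok\phi .
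\]
The chosen block still contains $u\tok u'$, and now the pair never straddles two
consecutive copies of a block. Next move one copy of $\xi$ into each of $\alpha$
and $\mu$, and one copy of $\eta$ into each of $\mu$ and $\omega$, increasing
$g_0$ and $h_0$ as needed. Every junction between pieces now looks like a
junction between two copies of a block, so the new rule acts on each piece
separately. The invariant is preserved, and the total number of tokens in the
blocks decreases. We end with single tokens $\xi=s_1$ and $\eta=s_2$.

If $s_1=s_2$ and $\mu$ contained no other token, then $W(i,i)=W(i+e,i-d)$ for
large $i$, contradicting~\eqref{eq:threshold}. So the two runs extend to
disjoint maximal runs. Replacing $v$ by $vx^{i_0}$ and $z$ by $y^{i_0}z$, for a
large $i_0$, preserves Proposition~\ref{prop:js} and gives the formula for all
$i,j\ge0$. Finally, for $s\in\{s_1,s_2\}$ and $n\ge2$ the tokenization
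$s^{\wr n}$ is correct by Lemma~\ref{lem:local}. Hence the single token $s^n$ is
not correct, and it occurs in no correct tokenization. \qed
\end{proof}

Let $D_k$ be $E$ followed by $\dbl_k(s_2)$. Let $D_k'$ be $D_k$ followed by
$\dbl_k(s_1)$ if $s_1\ne s_2$, and let $D_k'=D_k$ otherwise. By
Example~\ref{ex:dbl},
\begin{equation}\label{eq:shape}
\T^{D_k'}(W(i,j))
=\alpha'\tok\bin_{s_1}(di+c_1)\tok\mu'\tok\bin_{s_2}(ej+c_2)\tok\omega' .
\end{equation}
Here $\alpha',\mu',\omega'$ do not depend on $i,j$ and have no more tokens than
$\alpha,\mu,\omega$. The token following the first run is not a power of $s_1$,
and the token following the second, if any, is not a power of $s_2$. The
tokenization under $D_k$ has the same form, except that the first run stays
unmerged when $s_1\ne s_2$.

The next proof finds one stack content that the automaton must uncover for each
of $t$ remainders. At that moment only the state can hold the remainder. This
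kind of bottleneck also underlies the hierarchy of Harrison and
Havel~\cite{harrison}, which uses specially chosen languages.

\begin{theorem}\label{thm:dpda}
Let $M$ be a DPDA that accepts $\T^{D_k}(u)$ if and only if $u\in L$, for all
$u\in\Sigma^*$. Then $M$ has at least $2^k/e$ states, where $e$ is the integer
of Lemma~\ref{lem:normal}. This holds for any stack alphabet and any behavior on
incorrect tokenizations.
\end{theorem}

\begin{proof}
Let $Y=s_2^t$ and $\psi(h)=\bin_{s_2}(h)\tok\omega'$, so that
$\psi(h+t)=Y\tok\psi(h)$. We can write
\[
\T^{D_k}(W(i,j))=\phi_i\tok\psi(ej+c_2),\qquad
\phi_{tn+r}=\alpha'\tok\chi^{\wr n}\tok\nu_r ,
\]
where $\chi$ spells $s_1^{dt}$ and $\nu_r$ does not depend on $n$. When we speak
of the answer of $M$ on $W(i,j)$, we mean its answer on this tokenization.

\emph{Step 1: the stack grows periodically.} For $i\ge1$, one of $W(i,i)$ and
$W(i,0)$ lies in $L$. So $M$ reads all of the infinite input
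$\alpha'\tok\chi\tok\chi\tok\cdots$. This computation has infinitely many
moments after which the stack never becomes lower. Choose two of them, later
than $\alpha'$ and with some input read in between, that agree in the state, the
top symbol $Z$ and the position within $\chi$. Between them, $M$ replaces $Z$ by
some $Z\beta$ without inspecting the stack below, and it then repeats this
forever. Hence there are $n_0\ge0$ and $p\ge1$, a state $\hat q$ and stack
strings $\gamma_0,\gamma_1$ such that, for every $n\ge0$, reading
$\alpha'\tok\chi^{\wr(n_0+pn)}$ leads to the configuration
\[
C_n=(\hat q,\ \gamma_1\beta^n\gamma_0).
\]
For $0\le r<t$, put $i(n,r)=t(n_0+pn)+r$.

\emph{Step 2: choosing the bottom of the stack.} Let $\Psi$ be the finite set of
suffixes of the tokenizations $\psi(h)$ with $t\le h<2t$. Write
$\gamma\sim\gamma'$ if, for every state $q$, the configurations $(q,\gamma)$ and
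$(q,\gamma')$ accept the same members of $\Psi$. This relation has finitely many
classes. Also, $\gamma\sim\gamma'$ implies $\delta\gamma\sim\delta\gamma'$: the
two computations agree until $\delta$ is removed, and the unread input is then
still in $\Psi$. Fix $n_1<n_2$ with $\beta^{n_1}\gamma_0\sim\beta^{n_2}\gamma_0$,
and let $\gamma=\beta^{n_1}\gamma_0$.

\emph{Step 3: the bottom is uncovered.} Fix $r$, let $n>n_1$ and $i=i(n,r)$, and
write $\psi(ei+c_2)=Y^{\wr f}\tok\psi(h)$ with $t\le h<2t$. Run $M$ from $C_n$
on $\nu_r\tok Y^{\wr f}\tok\psi(h)$. We claim that the stack equals $\gamma$ at
some moment before the first token of $\psi(h)$ is read. Otherwise $M$ makes the
same moves on $\nu_r\tok Y^{\wr f}$ when started from $C_{n+n_2-n_1}$. By Step~2
it then gives the same answer on $W(i,i)$ and on $W(i(n+n_2-n_1,r),i)$, which
contradicts~\eqref{eq:threshold}.

At the first such moment, record the state and the input read since $C_n$. If
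$n<n'$ had the same record, $M$ would give the same answer on $W(i,i)$ and
$W(i(n',r),i)$, again a contradiction. So there are infinitely many records, and
one of them has input $\nu_r\tok Y^{\wr f_r}$ with $f_r\ge c_2$. For each
$0\le r<t$ we have thus found $i_r\equiv r\pmod t$, a number $f_r\ge c_2$ and a
state $q_r$ such that $M$ passes through $(q_r,\gamma)$ after reading
$\phi_{i_r}\tok Y^{\wr f_r}$, and
\[
h_r:=ei_r+c_2-tf_r\ \ge\ t .
\]

\emph{Step 4: counting.} Suppose $q_r=q_{r'}$ and $f_r\equiv f_{r'}\pmod e$,
where without loss of generality $h_r\le h_{r'}$. Then
$j=i_{r'}-(h_{r'}-h_r)/e$ is an integer with $ej+c_2=tf_{r'}+h_r$, and so
$j\ge0$. On both $W(i_r,i_r)$ and $W(i_{r'},j)$, the automaton reaches
$(q_r,\gamma)$ with the nonempty input $\psi(h_r)$ left to read. Hence
$W(i_{r'},j)\in L'$. By~\eqref{eq:threshold} we get $j\ge i_{r'}$, that is,
$h_r=h_{r'}$. It follows that $i_r-i_{r'}=t(f_r-f_{r'})/e$ is a multiple of $t$,
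so $r=r'$. The $t$ pairs $(q_r,\,f_r\bmod e)$ are therefore distinct. \qed
\end{proof}

The dictionary $D_k$ has $k+O(1)$ rules and $\|D_k\|=\Theta(2^k)$. Together with
Theorem~\ref{thm:upper} and~\cite[Theorems~1 and~2]{bmm}, this gives a
dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $K$ be a deterministic context-free language. Over dictionaries $D$ with at
most $m$ rules, the worst-case number of states needed by a DPDA for $\T^D(K)$
is $O(m)$ if $K$ is regular, and $\Theta(2^m)$ if it is not.
\end{corollary}

\section{Lower Bounds for Grammars}\label{sec:grammars}

Unambiguous grammars can be much smaller than DPDAs, so they need a separate
argument. For a regular language, the DFA of~\cite{bmm} gives an unambiguous
grammar of size $O(m^2)$. We show that for $L$ the size is again exponential.

Assume $t\ge c_1,c_2$, and let $X=s_1^t$ and $Y=s_2^t$. Let $G$ be a binary
grammar for $\T^{D_k'}(K)$, where $K$ is $L'$ or its complement. Consider an
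automaton that reads, in order,
\begin{itemize}
\item $\alpha'$;
\item powers of $s_1$, starting with $X$, whose exponents sum to $c_1$ modulo $d$;
\item $\mu'$;
\item powers of $s_2$, starting with $Y$, whose exponents sum to $c_2$ modulo $e$;
\item $\omega'$.
\end{itemize}
By the remarks after~\eqref{eq:shape}, it is deterministic and its number of
states is bounded independently of $k$. The correct tokenizations it accepts are
exactly those in~\eqref{eq:shape} with $di+c_1\ge t$ and $ej+c_2\ge t$. Let $H$
be its intersection with $G$, with each leaf tagged by the part in which it
lies. Then $H$ is binary and $|H|=O(|G|)$.

From left to right, the leaves of the two runs are \emph{$X$-leaves},
\emph{$X$-digits}, \emph{$Y$-leaves} and \emph{$Y$-digits}. Give a leaf $s_1^g$
of the first run the weight $(g,0)$, a leaf $s_2^h$ of the second run the weight
$(0,h)$, and every other leaf the weight $(0,0)$. A parse tree for $W(i,j)$ then
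has total weight $(di+c_1,ej+c_2)$.

The \emph{fork} of a parse tree is the production $\rho\colon A\to A_1A_2$ at
the lowest common ancestor of its last $X$-leaf and its first $Y$-leaf. Cutting
there gives three parts:
\begin{itemize}
\item a \emph{context}, which is a parse tree with one unexpanded leaf $A$;
\item a \emph{left tree}, with root $A_1$, some $X$-leaf and no $Y$-leaf;
\item a \emph{right tree}, with root $A_2$, some $Y$-leaf and no $X$-leaf.
\end{itemize}
Conversely, any three such parts assemble into a parse tree with fork $\rho$. A
right tree is \emph{wide} if it contains a $Y$-digit, and \emph{narrow}
otherwise. We use the same words for the whole parse tree.

\begin{lemma}\label{lem:fork}
For a production $\rho$ that occurs as a fork, the following hold.
\begin{enumerate}
\item Contexts have weights in $t\nat\times\nat$, and left trees have weights in
$\nat\times\{0\}$.
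\item Right trees have first coordinate less than $t$, and narrow ones have
weights in $\nat\times t\nat$.
\item If $\rho$ has a wide right tree, then all its contexts have second
coordinate less than $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assemble the part in question into a parse tree. All $X$-digits lie between the
last $X$-leaf and the first $Y$-leaf, so none is in the context. All $Y$-digits
follow the first $Y$-leaf, so none is in the left tree. A wide right tree
contains the first $Y$-leaf and a $Y$-digit, and hence every $Y$-leaf. The claims
follow, since the exponents of the digits of each run sum to less than $t$. \qed
\end{proof}

The second part of the next proof combines the rank method~\cite{mehlhorn} with
poles of generating functions. Denominators of such functions were used by
Makarov~\cite{makarov} and Koechlin~\cite{koechlin} to prove inherent ambiguity.
For lower bounds on unambiguous grammars of finite languages, see~\cite{mengel}.

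\begin{theorem}\label{thm:grammar}
Let $L$ be a non-regular deterministic context-free language, and let
$L'\in\{L,\Sigma^*\setminus L\}$ be as in Proposition~\ref{prop:js}. For all
large $m$ there is a dictionary $D$ with at most $m$ rules such that
\begin{enumerate}
\item every grammar for $\T^D(L')$ has size $\Omega(2^{m/2})$, and
\item every unambiguous grammar for $\T^D(L)$ has size $\Omega(2^{m/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The dictionary $D_k'$ has at most $2k+O(1)$ rules. It therefore suffices to show
that $H$ has at least $t/(de)$ productions in two cases: when $K=L'$, and when
$K=\Sigma^*\setminus L'$ and $G$ is unambiguous.

\emph{The case $K=L'$.} Choose a parse tree for $W(i,i)$, for each large $i$.
Suppose the trees for $i<i'$ are wide and have the same fork. Put the right tree
of the first into the second. By Lemma~\ref{lem:fork}, the result is a tree for
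some $W(i'',j'')$ with $i''>i'-t$ and $j''<i+t$. By~\eqref{eq:threshold} we have
$i''\le j''$, so $i'<i+2t$. Hence only finitely many of the chosen trees are
wide.

Now suppose the trees for $i$ and $i'$ are narrow and have the same fork.
Exchanging their contexts gives trees for $W(i_1,j_1)$ and $W(i_2,j_2)$, where
the first has the context from the tree for $i'$. Weights add, so
$i_1+i_2=i+i'=j_1+j_2$. Since $i_1\le j_1$ and $i_2\le j_2$, this forces
$i_1=j_1$. Lemma~\ref{lem:fork} gives $di_1\equiv di$ and $ej_1\equiv ei'$ modulo
$t$. So $t$ divides $de(i-i')$. Any $\lceil t/(de)\rceil$ consecutive large
values of $i$ therefore have distinct forks.

\emph{The case $K=\Sigma^*\setminus L'$, with $G$ unambiguous.} The
\emph{series} of a set of trees is the sum of $\vx^g\vy^h$ over its members,
where $(g,h)$ is the weight. Let $F$ be the series of all parse trees of $H$. By
unambiguity its coefficients are $0$ or $1$, so it converges for
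$|\vx|,|\vy|<1$. Call a function on this domain \emph{tame} if, for each fixed
$\vy$, it is a rational function of $\vx$ whose finite poles all lie on the unit
circle. Sums, differences and products of tame functions are tame.

We compute $F$ in two ways. The sum of $\vx^{di+c_1}\vy^{ej+c_2}$ over all
$(i,j)\in\nat^2$ with $W(i,j)\in L'$ is
\[
R(\vx,\vy)=\frac{\vx^{c_1}\vy^{c_2}\,\theta(\vy)}{1-\vx^d\vy^e},
\qquad\text{where }\theta(\vy)=1\ \text{ or }\ \theta(\vy)=\frac1{1-\vy^e}.
\]
Its terms outside the quadrant $di+c_1\ge t$, $ej+c_2\ge t$ have bounded $i$,
because $i\le j$, so their sum is tame. The sum over the entire quadrant is also
tame. Thus $F+R$ is tame.

For a fork $\rho$, let $C_\rho$, $P_\rho$, $N_\rho$ and $B_\rho$ be the series of
its contexts, left trees, narrow right trees and wide right trees. Then
\[
F=\sum_\rho C_\rho P_\rho(N_\rho+B_\rho).
\]
All these series have coefficients $0$ or $1$, since $F$ does. Suppose
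$B_\rho\ne0$. By Lemma~\ref{lem:fork}, $B_\rho$ has bounded degree in $\vx$, so
it is tame. By the same lemma, $C_\rho$ and $P_\rho$ have bounded degree in
$\vy$. The yields of contexts and of left trees form context-free languages, so
their sets of weights are semilinear by Parikh's theorem~\cite{parikh}. The
coefficient of each power of $\vy$ in $C_\rho$ or $P_\rho$ is therefore an
ultimately periodic series in $\vx$. So $C_\rho P_\rho B_\rho$ is tame. It
follows that
\[
\Phi:=\sum_\rho C_\rho\cdot P_\rho N_\rho
\]
differs from $-R$ by a tame function.

Let $\zeta$ be a primitive $t$-th root of unity, and consider the square matrix
\[
\mathbf M(\vx)=\Bigl[\Phi\bigl(\zeta^{e\ell}\vx,\ \tfrac12\zeta^{-d\ell'}\bigr)
\Bigr]_{0\le\ell,\ell'<t/(de)} .
\]
By Lemma~\ref{lem:fork}, $C_\rho$ is a series in $\vx^t$ and $\vy$, so its value
does not depend on $\ell$. Likewise $P_\rho N_\rho$ is a series in $\vx$ and
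$\vy^t$, so its value does not depend on $\ell'$. For $|\vx|<1$, the rank of
$\mathbf M(\vx)$ is therefore at most the number of forks.

The entries of $\mathbf M$ are rational functions of $\vx$. At the point
$\vx=2^{e/d}>1$, the tame parts have no pole, the numerator of $R$ is nonzero,
and its denominator equals $1-\zeta^{de(\ell-\ell')}$. This vanishes exactly
when $\ell=\ell'$. So each diagonal entry has a simple pole there, and no other
entry has a pole. In the expansion of $\det\mathbf M$, the diagonal term then has
a pole of higher order than any other term. Hence $\det\mathbf M$ is a nonzero
rational function, and $\mathbf M(\vx)$ has full rank for some $|\vx|<1$. There
are thus at least $t/(de)$ forks. \qed
\end{proof}

Unambiguity cannot be dropped from the second part of the theorem.

\begin{example}
Let $L=\{a^ib^j\mid i\ne j\}$ over $\{a,b\}$. We show that $\T^D(L)$ has a
grammar of size polynomial in $m$, for every $D$ with $m\ge1$ rules.

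Call a nonempty tokenization $\kappa$ of a string in $a^+$ a \emph{cycle} if
$\kappa\tok\kappa$ is correct. By Lemma~\ref{lem:local}, repetitions and
rotations of cycles are cycles. Any two cycles have repetitions that spell the
same string and are therefore equal. So all cycles begin with the same token
$X$, and by rotation they contain no other token. Define $Y\in b^+$ in the same
way. Two occurrences of a token in $\T^D(a^ib^j)$ delimit a cycle, so
\[
\T^D(a^ib^j)=\phi_1\tok X^{\wr g}\tok\phi_2\tok Y^{\wr h}\tok\phi_3,
\]
where $\phi_1,\phi_2,\phi_3$ avoid $X$ and $Y$, and together use no token twice.
They spell at most $B=2^{m+1}$ symbols in total.

Let $|X|$ and $|Y|$ denote string lengths, and put $Z=|X||Y|\le B^2$ and
$\Delta=\lfloor g/|Y|\rfloor-\lfloor h/|X|\rfloor$. Then
$|i-j-\Delta Z|<Z+B$. If $|\Delta|>B$, this implies $i\ne j$. Otherwise
$|i-j|<3B^3<2^{3m+5}$. So $i\ne j$ holds exactly when $|\Delta|>B$, or when $i$
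and $j$ differ modulo one of the first $3m+5$ primes.

The first condition, with arbitrary $\phi_1,\phi_2,\phi_3$ avoiding $X$ and $Y$,
has a grammar of size $O(m)$. It matches groups of $|Y|$ tokens $X$ with groups
of $|X|$ tokens $Y$, and uses repeated doubling to generate the groups, the
surplus of more than $B$ groups and the incomplete groups. The second condition
is a union of $O(m)$ automata of polynomial size. It remains to intersect the
union of the two conditions with the DFA of~\cite{bmm} for $\T^D(a^*b^*)$.
\end{example}

\section{Reaching the Cubic Bound}\label{sec:cubic}

We now show that the grammar bound of Theorem~\ref{thm:upper} is attained, even
when ambiguity is allowed. Goldstine, Price and Wotschke~\cite{goldstine} proved
that converting a pushdown automaton into a grammar can require quadratically
many nonterminals in the number of states. For a cubic bound we count
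productions instead, and force a single production to determine three
independent values.

Call a string \emph{well-bracketed} if its brackets $\op$ and $\cl$ match when
all other symbols are ignored.

\begin{lemma}\label{lem:cuts}
Let $G$ be a binary grammar all of whose tokenizations spell well-bracketed
strings. There is an $n\ge2$ with the following property. Suppose $\tau$ has at
most one bracket in each token, and its brackets form the string
$\op^{2n}\cl^{n}\op^{n}\cl^{2n}$. Then every parse tree of $\tau$ has a node
$A\to A_1A_2$ with
\[
0<g_1<2n<g_2<4n<g_3<6n,
\]
where $g_1$, $g_2$ and $g_3$ count the brackets before the start of $A_1$, the
start of $A_2$ and the end of $A_2$.
\end{lemma}

\begin{proof}
For each useful nonterminal $A$, fix a derivation
$S\Rightarrow^*\phi\,A\,\psi$ with tokenizations $\phi$ and $\psi$. Let $b\ge1$
bound the number of brackets in each such $\phi$ and $\psi$. Any yield of $A$
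placed in this context starts and ends at nesting depth at most $b$, and never
reaches negative depth. So along any yield of $A$, the depth never falls more
than $b$ below its value at either end. The same is true of each token of
$\tau$.

Let $n=b+1$, and take the lowest common ancestor of the brackets numbered $2n$
and $4n+1$. Then $g_1<2n\le g_2\le4n<g_3$. One child spans the point after $3n$
brackets, where the depth is $n$. So the depth at $g_2$ is at most $n+b<2n$,
which excludes $g_2=2n$ and $g_2=4n$. The depth at $g_2$ is also at least $n$.
Hence the depths at $g_1$ and $g_3$ are at least $n-b>0$, which excludes $g_1=0$
and $g_3=6n$. \qed
\end{proof}

We call such a node \emph{central}. Let $L_0$ be the language over
$\{a,\op,\cl,\sep\}$ generated by
\[
S\to\eps\mid\sep S\mid OSCS,\qquad O\to aOa\mid\op,\qquad C\to aCa\mid\cl .
\]
Its strings are well-bracketed sequences of blocks $a^n\op a^n$ and $a^n\cl a^n$,
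with $\sep$ allowed outside the blocks. A DPDA can check each block and then push
or pop its bracket, so $L_0$ is deterministic.

\begin{theorem}\label{thm:eight}
For $m\ge1$ and $D=\dbl_m(a)$, every grammar for $\T^D(L_0)$ has size at least
$8^{m-1}>\|D\|^3/64$. Hence the worst-case grammar size for $L_0$, over
dictionaries with at most $m$ rules, is $\Theta(8^m)$.
\end{theorem}

\begin{proof}
Make the grammar binary, take $n$ from Lemma~\ref{lem:cuts}, and let $t=2^m$.
For $1\le p\le t/2$ and brackets $\beta_1,\ldots,\beta_{2n}$, put
\[
w_p(\beta_1\cdots\beta_{2n})
=a^p\beta_1a^t\beta_2a^t\cdots a^t\beta_{2n}a^{t-p}.
\]
This is a sequence of blocks whose exponents alternate between $p$ and $t-p$. So
for $1\le p,q,r\le t/2$, the string
\[
w_p(\op^{2n})\ \sep\ w_q(\cl^n\op^n)\ \sep\ w_r(\cl^{2n})
\]
lies in $L_0$. In its tokenization, every bracket and every run $a^t$ is a
single token. Choose a parse tree and a central node for each triple $(p,q,r)$.
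We claim that the production at this node determines the triple.

Consider any string of $L_0$, and a maximal $\sep$-free segment of it, whose
blocks have exponents $n_1,\ldots,n_\ell$. Its brackets separate runs of $a$,
possibly empty, of lengths $n_1,\,n_1+n_2,\,\ldots,\,n_{\ell-1}+n_\ell,\,n_\ell$.
The alternating sum of these lengths is zero. So if all inner runs have length
divisible by $t$, the first and last lengths agree modulo $t$, up to sign.

Suppose $(p,q,r)$ and $(p',q',r')$ have the same production $A\to A_1A_2$. In
the first tree, replace the subtree at $A_1$ by the one from the second tree.
Each cut lies between two brackets of one segment, so the inner runs of the
result have length $0$, $t$ or $2t$. Its first segment begins with the run $a^p$
and ends with the run $a^{t-p'}$. Its second segment begins with $a^{q'}$ and
ends with $a^{t-q}$. Thus $p\equiv\pm p'$ and $q\equiv\pm q'$ modulo $t$. All
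four numbers lie between $1$ and $t/2$, so $p=p'$ and $q=q'$. Replacing the
subtree at $A_2$ instead gives $r=r'$. There are therefore at least
$(t/2)^3=8^{m-1}$ productions. The upper bound is Theorem~\ref{thm:upper}. \qed
\end{proof}

In this proof the three values are offsets within a long token. With short
tokens, the requirement of correctness can carry them instead. Let $L_1$ consist
of all well-bracketed strings over
$\{\op,\cl,\sep,0,1,{\triangleright},{\triangleleft}\}$. For a bit string $s$
with reversal $s^R$, let $\pre(s)={\triangleright}s$ and
$\suf(s)=s^R{\triangleleft}$. Define the dictionary $\hat D_k$ as follows.
\begin{enumerate}
\item For each level $i=1,\ldots,k$ in turn, with $s$ ranging over
$\{0,1\}^{i-1}$:
  \begin{enumerate}
  \item list all rules $\pre(s)\tok b$ and $b\tok\suf(s)$ with $b\in\{0,1\}$;
  \item then list all rules $\suf(s0)\tok\pre(s1)$ and $\suf(s1)\tok\pre(s0)$.
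  \end{enumerate}
\item For each $p\in\{0,1\}^k$ and each bracket $\beta$, list
$\pre(p)\tok\beta$ and then $\pre(p)\beta\tok\suf(p)$.
\end{enumerate}
This dictionary is proper. It has $m=10\cdot2^k-6$ rules, and its tokens have
length at most $2k+3$. Write $\beta_p$ for the token $\pre(p)\,\beta\,\suf(p)$,
and call $p$ its \emph{label}.

\begin{lemma}\label{lem:labels}
For brackets $\beta,\beta'$ and labels $p,p'$, the tokenization
$\beta_p\tok\beta'_{p'}$ is correct under $\hat D_k$ if and only if $p=p'$.
\end{lemma}

\begin{proof}
Suppose $p$ and $p'$ agree in their first $i-1$ bits. By induction on $i$, after
the rules (a) of level $i$, each ${\triangleright}$ and each ${\triangleleft}$
has absorbed its $i$ nearest bits, and nothing else has been merged. The tokens
at the middle boundary are then $\suf(s)$ and $\pre(s')$, where $s$ and $s'$ are
the $i$-bit prefixes of $p$ and $p'$. A rule (b) applies exactly when $s\ne s'$,
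and it removes that boundary. If this never happens, the final rules produce
$\beta_p\tok\beta'_p$. \qed
\end{proof}

\begin{theorem}\label{thm:short}
For $D=\hat D_k$, which has $m$ rules and tokens of length $O(\log m)$, the
smallest grammar for $\T^D(L_1)$ has size $\Theta(m^3)$. In contrast, the
sequences of tokens of $D$ that spell strings of $L_1$, whether correct or not,
have a grammar of size $O(m)$.
\end{theorem}

\begin{proof}
Each token has at most one bracket. So $S\to\eps\mid US\mid OSCS$ generates all
sequences that spell strings of $L_1$, if $U$, $O$ and $C$ derive the tokens
with no bracket, with $\op$ and with $\cl$, respectively. Intersecting this
grammar, made binary, with the DFA of~\cite{bmm} for $\T^D(\Sigma^*)$, which has
at most $m+1$ states, gives size $O(m^3)$.

For the lower bound, take a binary grammar for $\T^D(L_1)$ and $n$ from
Lemma~\ref{lem:cuts}. For labels $p,q,r$, consider
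\[
(\op_p)^{\wr2n}\tok\sep\tok(\cl_q)^{\wr n}\tok(\op_q)^{\wr n}
\tok\sep\tok(\cl_r)^{\wr2n}.
\]
No rule involves $\sep$, so this is correct by Lemmas~\ref{lem:local}
and~\ref{lem:labels}. The three cuts of a central node lie between two tokens
labeled $p$, two labeled $q$ and two labeled $r$. Suppose $(p',q',r')$ has the
same production $A\to A_1A_2$ at its central node. Substituting its subtree at
$A_1$ gives a correct tokenization in which label $p$ is adjacent to $p'$, and
$q'$ to $q$. By Lemma~\ref{lem:labels}, $p=p'$ and $q=q'$. Substituting at $A_2$
gives $r=r'$. So there are at least $8^k>(m/10)^3$ productions. \qed
\end{proof}

\begin{corollary}
Let $J$ be the language of JSON texts~\cite{json} over ASCII, with unbounded
nesting. For infinitely many $m$ there is a dictionary $D$ with $m$ rules and
tokens of length $O(\log m)$ such that every grammar for $\T^D(J)$ has size
$\Omega(m^3)$. For tokens of length $O(\log m)$, size $O(m^3\log^3m)$ always
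suffices.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $f$ be the injective morphism
that maps $\op$ to \texttt{",["}, maps $\cl$ to \texttt{"],"}, and maps the other
five symbols to distinct letters. The quotation marks are part of these strings.
Then \texttt{["}$f(w)$\texttt{"]} is a JSON text if and only if $w\in L_1$.

Begin $D$ with the six rules
\[
\texttt{,}\tok\texttt{[}\qquad
\texttt{"}\tok\texttt{,[}\qquad
\texttt{",[}\tok\texttt{"}\qquad
\texttt{]}\tok\texttt{,}\qquad
\texttt{"}\tok\texttt{],}\qquad
\texttt{"],}\tok\texttt{"}
\]
On the text above they turn the image of each symbol of $w$ into one token, and
leave the four outer symbols alone. Continue with $f(u)\tok f(v)$ for the rules
$u\tok v$ of $\hat D_k$, in order. Between the outer symbols, the result is the
image of $\T^{\hat D_k}(w)$.

A five-state automaton checks that a tokenization consists of the four outer
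symbols around images of tokens of $\hat D_k$. Intersect a grammar $G$ for
$\T^D(J)$ with it, erase the outer symbols and undo $f$. This gives a grammar of
size $O(|G|)$ for $\T^{\hat D_k}(L_1)$, and Theorem~\ref{thm:short} applies. \qed
\end{proof}

\section{Conclusions and Future Work}

Among deterministic context-free languages, the regular ones are the only
languages whose tokenizations have DPDAs or unambiguous grammars of size
polynomial in the number of rules for all dictionaries. For every other such
language, spelling out the tokens gives the optimal worst-case number of DPDA
states, up to a constant factor. For arbitrary grammars the cubic construction
is optimal in the worst case, and for JSON with short tokens it is optimal up to
logarithmic factors.

Several questions remain. For unambiguous grammars we have only a general lower
bound, and the exact growth rate for a given language is open. We also do not
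know which languages, like $\{a^ib^j\mid i\ne j\}$, keep polynomial size when
ambiguity is allowed. Finally, our dictionaries are designed to be hard. It
would be useful to measure how much of the cubic cost appears for dictionaries
trained on code and structured data.

\end{document}
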